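# ISOTONIC REGRESSION OF THE MODE AND OF GENERAL FUNCTIONALS ON PARTIALLY ORDERED SETS

Claude

*Autonomous unpublished manuscript*

One observation is drawn from a distribution $P_t$ at each point of a finite partially ordered set $T$. A bounded functional $\Theta(P_t)$ is isotonic in $t$, and nothing else connects the distributions. For totally bounded models we give a necessary and sufficient condition on $\Theta$ for uniformly consistent estimation in mean absolute error to be possible. For a class of functionals called stable, we determine the minimax $L_p$ risk on every finite partially ordered set, up to logarithmic factors. This class contains every bounded Cauchy mean value functional on a convex dominated model. It also contains the mode of a possibly multimodal density whose peak has a given order. A dynamic programming algorithm based on local tests attains the minimax risk up to powers of $\log|T|$ and yields a finite-sample confidence band. For a quadratic peak and a $d$-dimensional cubic lattice of $n$ points, the minimax squared error for the mode is $n^{-\min\{2/(d+5),\,1/d\}}$ up to logarithmic factors.

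*Key words and phrases.* Isotonic regression; mode; Cauchy mean value property; partial order; minimax risk; confidence band; dynamic programming.

## 1. Introduction.

Let $\mathscr P$ be a dominated family of probability measures and let $\Theta:\mathscr P\to[0,1]$ be a nonconstant functional. Let $T$ be a set of $n$ points with a partial order $\preceq$. We observe independent variables $X_t$, $t\in T$, with unknown distributions $P_t\in\mathscr P$. We know only that $\theta(t)=\Theta(P_t)$ is isotonic, that is, $\theta(s)\le\theta(t)$ whenever $s\preceq t$. For $1\le p<\infty$ the minimax risk is

$$R_p(T)=\inf_{\hat\theta}\ \sup_{(P_t)}\ E\,\frac1n\sum_{t\in T}|\hat\theta(t)-\theta(t)|^p .$$

We ask for which functionals and which orders this risk is small, and how small it is.

EXAMPLES. (i) Means and quantiles have the *Cauchy mean value property*: the value at a mixture of two distributions lies between the values at the components. This property underlies the classical max-min estimators. See Brunk (1955), Robertson and Wright (1980) and Jordan, Mühlemann and Ziegel (2022).

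(ii) The mode lacks the property, and Robertson and Wright (1974) showed that the max-min formula applied to sample modes can be inconsistent. Sager and Thisted (1982) obtained a consistent estimator by maximizing a product of frequencies along a monotone path.

(iii) The variance of a distribution on $\{0,1\}$ cannot be estimated at all. A sequence of randomly chosen point masses is indistinguishable from fair coin tossing.

Sager and Thisted stated the problem for a general functional and a general partial order. They treated the mode on a linear order, where they proved consistency and gave a dynamic programming algorithm. Risk bounds on partial orders have since been developed mainly for the mean. Han, Wang, Chatterjee and Samworth (2019) found the squared-error rate $n^{-1/d}$, up to logarithms, on lattices of dimension $d\ge2$. Deng and Zhang (2020) studied block estimators on lattices and graphs. Later work on modal regression has largely relied on smoothness or on a parametric form in the covariates (Chen, Genovese, Tibshirani and Wasserman, 2016; Ota, Kato and Hara, 2019). Neither is available here.

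In this paper we return to the general problem. Section 2 defines a number $V(N,k)$ that depends only on the order and a number $\kappa(\varepsilon,N)$ that depends only on the model. Section 3 gives an algorithm that takes the place of the max-min formula. In Section 4, $\mathscr P$ is totally bounded and $\Theta$ is arbitrary, and we characterize the functionals that can be estimated consistently. In Section 5, $\Theta$ satisfies a stability condition, and we show that on every finite partially ordered set $R_p(T)$ equals

$$\rho_p(T)=\frac1n\ \sup_{0<\varepsilon\le1,\ N\ge1}\ \varepsilon^p\,V\big(N,\kappa(\varepsilon,N)\big)\tag{1}$$

up to logarithmic factors. Section 6 treats the mode, for which the algorithm needs only frequency counts. Section 7 evaluates the rates in examples.

Several ingredients come from earlier work.

- Tests between convex sets of measures are due to Le Cam (1986) and Birgé (1984). Donoho and Liu (1991) related rates for a single distribution to a Hellinger modulus.
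- Dümbgen (2003) inverted local tests to obtain shape-restricted confidence bands.
- In change-point analysis, Frick, Munk and Sieling (2014) test a candidate function only on intervals where it is constant. We use the same principle on order intervals, which are the pooling sets of Deng and Zhang.
- The sketches in Lemma 5 are a form of sample compression (Floyd and Warmuth, 1995).

## 2. $T$ partially ordered, $\Theta$ arbitrary.

A set $D\subset T$ is a *lower set* if $s\preceq t\in D$ implies $s\in D$. For $s\preceq u$, the *order interval* $[s,u]$ is $\{t:s\preceq t\preceq u\}$. The *width* $w(T)$ is the size of the largest antichain. Throughout, $N$ and $k$ are positive integers.

DEFINITION 1. For $D\subset T$ let

$$\partial_ND=\{t\in D:\ \#\{u\in D:u\succeq t\}\le N\}.$$

Let $V(N,k)$ be the maximum of $|\partial_ND_1\cup\dots\cup\partial_ND_k|$ over lower sets $D_1\subset\dots\subset D_k$, not necessarily distinct. Put $V(N,0)=0$.

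Thus $V(1,1)=w(T)$, and $V(1,k)$ is the size of the largest union of $k$ antichains, studied by Greene and Kleitman (1976). On a chain, $V(N,k)=\min(n,Nk)$.

PROPOSITION 1. *Let $\ell$ be an isotonic map of $T$ into a totally ordered set.*

(a) *$V$ is nondecreasing in each argument, and $\min(N,n)\le V(N,k)\le n$. For each positive integer $j$, both $V(jN,k)$ and $V(N,jk)$ are at most $jV(N,k)$.*

(b) *Let $m^+(t)$ and $m^-(t)$ count the points above and below $t$ in its level set of $\ell$, including $t$. If $\ell$ takes at most $k$ values, then*

$$\#\{t:m^+(t)\le N\}\le V(N,k),\qquad \#\{t:m^-(t)\le N\}\le 4V(N,k).$$

(c) *Suppose that $k$ level sets of $\ell$ are such that none contains an order interval of more than $m$ points. Then their union has at most $rV(N,k)$ points, for every integer $r>\max(2em/N,\log_2n)$.*

PROOF. Write $\pi D=D\setminus\partial_ND$. The map $\pi$ preserves inclusion and takes lower sets to lower sets.

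(a) Suppose $G\subset D$ is closed upward in $D$ and $|G|\ge N$. Then the last $N$ points of $G$ in a linear extension of the order belong to $\partial_ND$. With $G=D=T$ this gives the lower bound when $N\le n$. When $N>n$ we have $\partial_NT=T$.

With $G=\{u\in D:u\succeq t\}$, the same observation shows that passing from $D$ to $\pi D$ removes at least $N$ points above each surviving point $t$. Hence $\partial_{jN}D\subset\bigcup_{0\le i<j}\partial_N\pi^iD$. For each $i$ the sets $\pi^iD_1,\dots,\pi^iD_k$ are nested, so $V(jN,k)\le jV(N,k)$. The remaining assertions follow from the definition.

(b) Number the levels $1,\dots,k$. For the first inequality take $D_j=\{\ell\le j\}$. For the second, let $A=\{m^-\le N\}$ and $A_j=A\cap\{\ell=j\}$. The sets $D_j=\{\ell<j\}\cup A_j$ are nested lower sets. At most $N|A|$ pairs $s\preceq t$ lie in a common $A_j$. So at least half the points of $A$ have at most $2N$ points of their own $A_j$ above them, and these belong to $\partial_{2N}D_j$. Thus $|A|\le2V(2N,k)\le4V(N,k)$.

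(c) Let $E$ be one of the $k$ level sets. For $i\ge1$, each point of $\pi^iE$ has at least $N$ points of $\pi^{i-1}E$ strictly above it. If $t\in\pi^rE$, there are therefore at least $N^r$ chains $t\prec t_1\prec\dots\prec t_r$ in $E$. Such a chain is specified by $t_r$ and an $r$-element subset of $[t,t_r]\subset E$. Hence

$$N^r\le n(em/r)^r<n(N/2)^r,$$

contrary to $r>\log_2n$. It follows that $E=\bigcup_{0\le i<r}\partial_N\pi^iE$.

Let $E^-$ be the set on which $\ell$ is smaller than on $E$. As $i$ and $E$ vary, the sets $E^-\cup\pi^iE$ form a nested family of $rk$ lower sets. Moreover $\partial_N\pi^iE\subset\partial_N(E^-\cup\pi^iE)$. The union of the $k$ level sets thus has at most $V(N,rk)\le rV(N,k)$ points. ∎

We turn to the model. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We shall use the standard inequalities

$$H^2\le\|P-Q\|\le\sqrt2\,H,\qquad 1-\|P-Q\|\ge\tfrac12(1-H^2)^2.\tag{2}$$

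Subintervals of $[0,1]$ may be open, closed, half-open or single points.

DEFINITION 2. For an interval $I$ let $\mathscr P_I=\{P\in\mathscr P:\Theta(P)\in I\}$. Put

$$q(I,J)=\inf\{H^2(P,Q):P\in\operatorname{conv}\mathscr P_I,\ Q\in\operatorname{conv}\mathscr P_J\},$$

with $q(I,J)=1$ if either class is empty. For single points write $q(a,a')$. Let $\kappa(\varepsilon,N)$ be the largest $k$ for which there are points $a_1<a_1'\le a_2<a_2'\le\dots\le a_k<a_k'$ with

$$a_j'-a_j\ge\varepsilon,\qquad q(a_j,a_j')<\frac1{2N},\qquad j=1,\dots,k.$$

Put $\kappa(\varepsilon,N)=0$ if there are no such points.

Informally, $\kappa$ counts the successive steps of size $\varepsilon$ that $N$ observations cannot reliably resolve. Clearly $\kappa\le1/\varepsilon$.

The next lemma is a version of the testing theorem of Birgé (1984). See also Goldenshluger, Juditsky and Nemirovski (2015).

LEMMA 1. *If $q=q(I,J)>0$, there is a bounded measurable score $\psi_{IJ}$ such that*

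$$\int e^{-\psi_{IJ}}dP\le e^{-q/2}\quad(P\in\mathscr P_I),\qquad\int e^{\psi_{IJ}}dQ\le e^{-q/2}\quad(Q\in\mathscr P_J).\tag{3}$$

PROOF. If either class is empty, a constant will do. Otherwise let $\nu$ be a dominating probability measure and define $M$ by $e^{-M}=q/2$. The set $\{|\psi|\le M\}$ is convex and weakly compact in $L_2(\nu)$. On this set,

$$F(\psi;P,Q)=\int e^{-\psi}dP+\int e^{\psi}dQ$$

is convex and norm-continuous in $\psi$, hence weakly lower semicontinuous. It is affine in $(P,Q)\in\operatorname{conv}\mathscr P_I\times\operatorname{conv}\mathscr P_J$.

If $P$ and $Q$ have densities $f$ and $g$, let $\psi$ be $\frac12\log(f/g)$ truncated at $\pm M$. Then $fe^{-\psi}+ge^\psi\le2\sqrt{fg}+e^{-M}(f+g)$, so $F\le2-q$. By the minimax theorem (Fan, 1953), a single $\psi$ achieves $F\le 2-q$ for all $P$ and $Q$.

The suprema of the two integrals then have sum at most $2-q$. Adding a suitable constant to $\psi$ makes both equal to their geometric mean, which is at most $1-q/2\le e^{-q/2}$. ∎

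## 3. The algorithm.

The max-min formula fails for the mode because pooling distributions with different modes can create a new mode. There is, however, one situation in which pooling is safe. If $\theta(s)$ and $\theta(u)$ both lie in an interval $J$, then every observation on $[s,u]$ comes from $\mathscr P_J$. We test only hypotheses of this form.

Fix a partition of $[0,1]$ into intervals $C_1<\dots<C_M$, called cells. Fix also a family $\mathscr J$ of intervals, each a union of cells. Suppose that some of the pairs $([s,u],J)$ with $J\in\mathscr J$ have been *rejected*. Call an isotonic $g:T\to[0,1]$ *compatible* if there is no rejected pair $([s,u],J)$ with both $g(s)$ and $g(u)$ in $J$. Compatibility depends only on the cells in which $g$ takes its values.

ALGORITHM ENVELOPE.

*Step* 1. [Initialize.] List $T$ in a linear extension of its order. Carry out Steps 2–4 for each $t$ in turn.

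*Step* 2. [Inherit.] Set $L(t)\leftarrow\max\{L(s):s\prec t\}$, or $L(t)\leftarrow1$ if $t$ is minimal.

*Step* 3. [Look for a conflict.] Search for a rejected pair $([s,t],J)$ such that $J$ contains both $C_{L(s)}$ and $C_{L(t)}$. If there is none, pass to the next $t$.

*Step* 4. [Raise.] If $L(t)=M$, report failure and stop. Otherwise set $L(t)\leftarrow L(t)+1$ and go to Step 3.

The algorithm makes $O(n^2M|\mathscr J|)$ table look-ups. Reversing the orders on $T$ and on $[0,1]$ produces a second function $U$.

PROPOSITION 2. *If a compatible function exists, the algorithm does not fail. Every isotonic function with values in $C_{L(t)}$ at each $t$ is then compatible, and likewise for $U$. Every compatible $g$ satisfies*

$$\inf C_{L(t)}\le g(t)\le\sup C_{U(t)},\qquad t\in T.\tag{4}$$

PROOF. Let $g$ be compatible, with $g(t)\in C_{i(t)}$. Assume inductively that $L(s)\le i(s)$ at all earlier points. Step 2 then gives $L(t)\le i(t)$.

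Suppose $L(t)$ reaches $i(t)$. An interval $J$ containing $C_{L(s)}$ and $C_{i(t)}$ also contains the intermediate cell $C_{i(s)}$, and so contains both $g(s)$ and $g(t)$. Hence Step 3 finds no conflict, and $L(t)$ never exceeds $i(t)$.

Each rejected pair is examined when its upper endpoint is processed, so the output is compatible. The argument for $U$ is symmetric. ∎

The *envelope estimator* is the midpoint of $C_{L(t)}$, and its *band* is given by (4). In case of failure we take the estimate $0$ and the band $[0,1]$.

We now specify the tests. Let $\mathscr C\subset\mathscr J\times\mathscr J$ consist of pairs $(I,J)$ with $q(I,J)>0$. For $0<\alpha\le1/3$ put

$$\lambda=\log\{n^2(|\mathscr C|+1)/\alpha\}.\tag{5}$$

Reject $([s,u],J)$ if $\sum_{t\in[s,u]}\psi_{IJ}(X_t)>\lambda$ for some $(I,J)\in\mathscr C$.

Call a set $\mathscr G$ of at most $k$ pairs $(I,J)$ an *$(N,k)$-group* if all its intervals belong to one finite partition of $[0,1]$ and each pair has $q(I,J)\ge1/N$. For any set $\mathscr G$ of pairs, write

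$$\operatorname{err}(g,\mathscr G)=\#\{t:\ \theta(t)\in I\text{ and }g(t)\in J\text{ for some }(I,J)\in\mathscr G\}.$$

PROPOSITION 3. *With probability at least $1-\alpha$, $\theta$ is compatible and hence lies in the band. With probability at least $1-\alpha$, every compatible $g$ and every $(N,k)$-group $\mathscr G\subset\mathscr C$ satisfy*

$$\operatorname{err}(g,\mathscr G)\le23\lambda\,V(N,k).$$

PROOF. Fix $[s,u]$ and $(I,J)\in\mathscr C$. If $\theta$ maps $[s,u]$ into $J$, then by (3) and Markov's inequality the sum of scores exceeds $\lambda$ with probability at most $e^{-\lambda}$. A union bound gives the first assertion.

If instead $\theta$ maps $[s,u]$ into $I$, and $[s,u]$ has $m\ge4\lambda/q(I,J)$ points, then the sum fails to exceed $\lambda$ with probability at most $e^{\lambda-mq(I,J)/2}\le e^{-\lambda}$. So with probability at least $1-\alpha$ all such pairs $([s,u],J)$ are rejected.

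On this event, let $g$ be compatible and let $(I,J)\in\mathscr G$. The set $\{\theta\in I,\ g\in J\}$ then contains no order interval of more than $4\lambda N$ points. In the partition underlying $\mathscr G$, let $\ell(t)$ be the pair of intervals containing $\theta(t)$ and $g(t)$. The map $\ell$ is isotonic for the lexicographic order, and the sets just considered are among its level sets. Apply Proposition 1(c) with $r=\lfloor8e\lambda\rfloor+1\le23\lambda$. ∎

## 4. $\mathscr P$ totally bounded, $\Theta$ arbitrary.

In this section we identify the functionals that admit a consistent isotonic regression. No continuity of $\Theta$ is assumed.

DEFINITION 3. $\Theta$ is *piecewise separated* if, for every $\varepsilon>0$, there is a finite partition of $[0,1]$ into intervals of length at most $\varepsilon$ such that $q(I,J)>0$ for any two of them at distance at least $\varepsilon$.

THEOREM 1. (a) *If $\Theta$ is piecewise separated, then $R_1(T_i)\to0$ for every sequence of finite partially ordered sets with $w(T_i)/|T_i|\to0$.*

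(b) *If $\mathscr P$ is totally bounded in total variation and $\Theta$ is not piecewise separated, then there is $c>0$ such that $R_1(T)\ge c$ for every $T$.*

(c) *If two members of $\mathscr P$ with different values of $\Theta$ are not mutually singular, then there is $c>0$ such that $R_1(T)\ge c\,w(T)/|T|$ for every $T$.*

*Consequently, for a totally bounded model satisfying the hypothesis of* (c), *$R_1(T_i)\to0$ if and only if $\Theta$ is piecewise separated and $w(T_i)/|T_i|\to0$.*

The difficulty lies in (b). The components of a mixture in $\operatorname{conv}\mathscr P_I$ may have different values of $\Theta$, so drawing them independently at successive points would violate the order restriction. We shall subdivide $[0,1]$ until every mixture can be imitated in increasing order.

Fix $n$, and partition $\mathscr P$ into finitely many sets, called *types*. Let $\Sigma(I)$ be the set of types that meet $\mathscr P_I$. Call $I$ *rich* if it has subintervals $I_1,\dots,I_n$ such that $\Sigma(I_i)=\Sigma(I)$ for all $i$, and $x\le y$ whenever $x\in I_i$ and $y\in I_{i+1}$. A single point is rich, and so is any interval with $\Sigma(I)=\emptyset$.

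LEMMA 2. *Every subinterval of $[0,1]$ is a finite disjoint union of rich intervals.*

PROOF. We use induction on $|\Sigma(I)|$. After splitting off endpoints, we may suppose that $I=(x_0,y)$ is open and not rich. Call a subinterval *full* if it has all the types of $I$. Given $x_i<y$, put

$$x_{i+1}=\sup\{x\in[x_i,y]:(x_i,x)\text{ is not full}\}.$$

Since there are finitely many types, $(x_i,x_{i+1})$ is not full.

Suppose $x_{i+1}=x_i$. Then every $(x_i,x)$ with $x>x_i$ is full, and so contains a full interval $[x',x)$ with $x'>x_i$. Repeating with $x'$ in place of $x$ produces $n$ disjoint full intervals, which makes $I$ rich. Hence $x_{i+1}>x_i$.

If $x_{i+1}<y$, then $(x_i,x_{i+2})$ is full. Since $I$ is not rich, the sequence must reach $y$ in finitely many steps. Thus $I$ is a finite union of points and of intervals with fewer types. ∎

PROOF OF THEOREM 1. (a) Fix $\varepsilon$ and take the partition of Definition 3. Let $\mathscr C$ consist of its pairs at distance at least $\varepsilon$. Then $\mathscr C$ is an $(N,k)$-group for some $N$ and $k$.

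By Dilworth's theorem, $T$ is a disjoint union of $w(T)$ chains. Cut these into chains of $m\ge3$ points, leaving fewer than $mw(T)$ points unused. Apply the envelope estimator to each short chain with $\alpha=1/m$. An error exceeding $3\varepsilon$ is counted by $\operatorname{err}(\cdot,\mathscr C)$, so Proposition 3 gives

$$R_1(T)\le3\varepsilon+\frac{23Nk\log\{m^3(k+1)\}+2}{m}+\frac{m\,w(T)}{n}.$$

Now let $w(T)/n\to0$, then $m\to\infty$, and finally $\varepsilon\to0$.

(b) Suppose Definition 3 fails for $\varepsilon$. Fix $T$, a linear extension $t_1,\dots,t_n$, and $\eta>0$. Choose the types to have total variation diameter at most $\eta$. By Lemma 2, $[0,1]$ has a finite partition into rich intervals of length at most $\varepsilon$. Two of them, $I$ and $J$, must be at distance at least $\varepsilon$ and have $q(I,J)=0$. Choose $P\in\operatorname{conv}\mathscr P_I$ and $Q\in\operatorname{conv}\mathscr P_J$ with $\|P-Q\|\le\eta$.

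Independently for each $i$, draw a component of $P$ according to its mixing weight, and let $P_{t_i}$ be a member of $\mathscr P_{I_i}$ of the same type. Under this prior, $\theta$ is isotonic with values in $I$. The observations are marginally independent, each with law within $\eta$ of $P$.

Construct a second prior from $Q$ and $J$ in the same way. The two laws of the data are within $3n\eta$ of each other, whereas the values of $\theta(t)$ differ by at least $\varepsilon$. Thus $R_1(T)\ge\frac12\varepsilon(1-3n\eta)$. Let $\eta\to0$.

(c) Let $P$ and $Q$ be the two members, with $\Theta(P)<\Theta(Q)$, and let $A$ be a largest antichain. Assign $P$ to the points strictly below some point of $A$, and $Q$ to all other points outside $A$. On $A$, assign $P$ or $Q$ by independent fair coin tosses. Every resulting $\theta$ is isotonic. The Bayes absolute error at each point of $A$ is at least $\frac12\{\Theta(Q)-\Theta(P)\}(1-\|P-Q\|)$. ∎

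COROLLARY. *If $\mathscr P$ is compact in total variation and $\Theta$ is continuous, then $\Theta$ is piecewise separated if and only if $q(a,a')>0$ whenever $a\ne a'$.*

PROOF. For necessity take $\varepsilon<|a-a'|/3$ in Definition 3. Conversely, if the definition fails for $\varepsilon$, there are intervals $I_i,J_i$ at distance at least $\varepsilon$, with lengths tending to zero and $q(I_i,J_i)=0$. Along a subsequence they converge to distinct points $a,a'$. By compactness and continuity, $\mathscr P_{I_i}$ and $\mathscr P_{J_i}$ lie in shrinking neighborhoods of $\mathscr P_{\{a\}}$ and $\mathscr P_{\{a'\}}$. The same is true of their convex hulls, so $q(a,a')=0$. ∎

In the compact continuous case, therefore, only mixtures of distributions with *equal* values of $\Theta$ matter. The Cauchy mean value property, which also constrains mixtures with unequal values, is not needed.

## 5. $T$ partially ordered, $\Theta$ stable.

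The algorithm uses the separation $q(I,J)$ of short intervals, while $\kappa$ involves only single values. To obtain matching bounds we assume that the two are comparable.

DEFINITION 4. $\Theta$ is *stable* if there is an integer $K\ge2$ with the following property. Let $I$ and $J$ be intervals at distance $\delta>0$, each of length at most $\delta/K$, with $\mathscr P_I$ and $\mathscr P_J$ nonempty. Then for every $\eta>q(I,J)$ there are points $a,a'$ in the convex hull of $I\cup J$ such that

$$a'-a\ge\delta/K,\qquad q(a,a')\le\min(K\eta,\tfrac14).$$

PROPOSITION 4. *If $\mathscr P$ is convex and $\Theta$ has the Cauchy mean value property, then $\Theta$ is stable with $K=4$.*

PROOF. The classes $\mathscr P_I$ and $\mathscr P_J$ are convex, so they contain $P$ and $Q$ with $H^2(P,Q)<\eta$. Consider the mixtures $(1-i/4)P+(i/4)Q$ for $0\le i\le4$. Their values of $\Theta$ lie between $\Theta(P)$ and $\Theta(Q)$, and two consecutive values differ by at least $\delta/4$. By joint convexity of $H^2$, consecutive mixtures have squared distance at most $H^2(P,Q)/4$. ∎

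THEOREM 2. *Let $\Theta$ be stable and let $\rho=\rho_p(T)$ be given by* (1). *There are positive constants $c,C$, depending only on $\mathscr P$, $\Theta$ and $p$, such that the following hold for every finite partially ordered set $T$.*

(a) *The minimax risk satisfies*

$$\frac{c\rho}{\log(2n)}\le R_p(T)\le C\rho\log^3(e/\rho).$$

(b) *If $q(a,a')\ge c_0|a-a'|^\gamma$ for some $c_0,\gamma>0$ and all $a,a'$, then $R_p(T)\ge c\rho/\log(e/\rho)$.*

(c) *There is an envelope estimator, not depending on $p$, with risk at most $C\rho\log^3(2n)$. Once the scores $\psi_{IJ}$ are available, it is computed in time polynomial in $n$.*

Under the hypothesis of (b), neither logarithm depends on the size of $T$. In particular $R_p=\rho_p^{1+o(1)}$ along every sequence of orders with $\rho_p\to0$.

The proof rests on three lemmas. For the lower bound, we raise $\theta$ above randomly chosen points of the sets $\partial_ND_j$. Each such change affects at most $N$ observations. For the upper bounds, we sort the possible errors by their size and by how hard they are to detect. Proposition 3 then gives (c). To remove the dependence on $\log n$, we replace order intervals by larger pooling sets that have short descriptions.

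LEMMA 3. *For every functional, stable or not, and all $\varepsilon$ and $N$,*

$$R_p(T)\ge\frac{(\varepsilon/2)^p\,V(N,\kappa(\varepsilon,N))}{128\,n\log_2(4N)}.$$

PROOF. Assume $k=\kappa(\varepsilon,N)\ge1$, and take $a_j,a_j'$ as in Definition 2. Choose $Q_j\in\operatorname{conv}\mathscr P_{\{a_j\}}$ and $Q_j'\in\operatorname{conv}\mathscr P_{\{a_j'\}}$ with $H^2(Q_j,Q_j')<1/(2N)$.

Let $D_1\subset\dots\subset D_k$ attain $V(N,k)$. Put $D_0=\emptyset$ and $A_j=\partial_ND_j\setminus D_{j-1}$. Since $\partial_ND_j\cap D_{j-1}\subset\partial_ND_{j-1}$, the set $A=\bigcup_jA_j$ has $V(N,k)$ points.

For $S\subset A$ define $\theta_S$ as follows. On $D_j\setminus D_{j-1}$, let $\theta_S(t)=a_j'$ if $t\succeq s$ for some $s\in S\cap A_j$, and let $\theta_S(t)=a_j$ otherwise. Outside $D_k$, let $\theta_S=a_k'$. This function is isotonic. Give $X_t$ the corresponding law $Q_j'$, $Q_j$ or $Q_k'$. The resulting product measure is a mixture of admissible models, all with regression function $\theta_S$.

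For $t\in A_j$ let $B_t=\{s\in A_j:s\preceq t\}$. Since $\sum_t|B_t|\le N|A|$, at least half the points of $A$ have $|B_t|\le2N$. Hence there is a power of two, $m$, such that $m\le|B_t|<2m$ for at least $|A|/\{2\log_2(4N)\}$ points $t$.

Let $S$ contain each point of $A$ independently with probability $1/(4m)$. Fix one of the points $t$ just selected, and put $Z=|S\cap B_t|$. Then $\Pr(Z=0)\ge\frac12$ and $\Pr(Z=1)\ge\frac18$. In these two cases $\theta_S(t)$ equals $a_j$ and $a_j'$ respectively.

Condition on $S\setminus B_t$. Given $Z=0$, the data have a product law. Given $Z=1$, their law is a mixture of products, each differing from the first in at most $N$ factors. Each of these products has Hellinger affinity at least $(1-1/(2N))^N\ge\frac12$ with the first. By (2) and convexity, the two conditional laws are within $\frac78$ in total variation.

Every estimator therefore errs at $t$ by at least $\varepsilon/2$ with probability at least $\frac18\cdot\frac18$. Summing over the selected points proves the lemma. ∎

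From now on $\Theta$ is stable. Definition 4, applied to two distinct values of $\Theta$, shows that $\kappa(\varepsilon,1)\ge1$ for some fixed $\varepsilon>0$. Hence

$$c/n\le\rho\le1.\tag{6}$$

For $j\ge1$, partition $[0,1]$ into the $2^j$ dyadic intervals of length $2^{-j}$. Call such an interval $I$ *occupied* if $\mathscr P_I\ne\emptyset$. Let $\mathscr W_j$ be the set of ordered pairs of occupied intervals of this partition whose distance lies in $[K2^{-j},4K2^{-j}]$. Then $|\mathscr W_j|\le8K2^j$.

Suppose $g$ takes its values in occupied intervals of length $2^{-j_0}$. If $2K2^{-j}\le|g(t)-\theta(t)|<4K2^{-j}$ with $j\le j_0$, then $t$ is counted by $\operatorname{err}(g,\mathscr W_j)$. Therefore

$$\frac1n\sum_t|g(t)-\theta(t)|^p\le(2K2^{-j_0})^p+\frac{(4K)^p}n\sum_{j=1}^{j_0}2^{-jp}\operatorname{err}(g,\mathscr W_j).\tag{7}$$

Rank the pairs of $\mathscr W_j$ so that their values of $q$ satisfy $q_1\le q_2\le\cdots$. For integers $l\ge0$ with $2^l\le|\mathscr W_j|$, let $\mathscr G_{jl}$ consist of the pairs with ranks in $[2^l,2^{l+1})$. Put

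$$N_{jl}=\min\{n,\lceil1/q_{2^l}\rceil\},$$

where $1/0=\infty$. There are at most $Cj_0^2$ sets $\mathscr G_{jl}$ with $j\le j_0$. If $N_{jl}<n$, then $\mathscr G_{jl}$ is an $(N_{jl},2^l)$-group. If $N_{jl}=n$, no test will be needed, because then $\operatorname{err}(g,\mathscr G_{jl})\le n=V(N_{jl},2^l)$.

LEMMA 4. $\;2^{-jp}\,V(N_{jl},2^l)\le Cn\rho$.

PROOF. Write $N=N_{jl}$ and $N'=\max(1,\lfloor N/(5K)\rfloor)$, so that $N\le10KN'$. The first $2^l$ pairs of $\mathscr W_j$ have $q<2/N$. For each of them, stability supplies an interval $[a,a']$ of length at least $2^{-j}$ with

$$q(a,a')\le\min(2K/N,\tfrac14)<1/(2N').$$

Each such interval lies in the convex hull of its pair, which has length at most $(4K+2)2^{-j}$. So each meets at most $K_1$ of these $2^l$ intervals, itself included, where the integer $K_1$ depends only on $K$. A greedy selection gives $\kappa(2^{-j},N')\ge2^l/K_1$. By Proposition 1(a),

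$$V(N,2^l)\le10KK_1\,V\big(N',\kappa(2^{-j},N')\big)\le10KK_1\,2^{jp}n\rho.\qquad∎$$

LEMMA 5. *Let $\mathscr G$ be an $(N,k)$-group with $N\le n$. Let $V=V(N,k)$ and $0<\alpha\le\frac13$. There is a randomized rule for accepting isotonic functions such that, with probability at least $1-3\alpha$, $\theta$ is accepted and every accepted $g$ satisfies*

$$\operatorname{err}(g,\mathscr G)\le CV\log\frac{ekn}{\alpha V}.$$

*Here $C$ is an absolute constant.*

PROOF. The intervals occurring in $\mathscr G$, together with the gaps they leave, partition $[0,1]$ into $k'\le5k$ intervals. Call these *labels*.

A *sketch* $\sigma$ is a set $F\subset T$ with an isotonic assignment of labels to its points. It *determines* $t$ if $s\preceq t\preceq u$ for some $s,u\in F$ with the same label. By isotonicity this label does not depend on the choice of $s$ and $u$, and we denote it by $\sigma(t)$. The sketch *fits* an isotonic $g$ if $g(s)$ lies in the label of $s$ for every $s\in F$. In that case $g(t)\in\sigma(t)$ at every determined point.

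*Construction of candidates.* Draw $S\subset T$ by retaining each point independently with probability $1/N$. Label $T$ according to $\theta$, and let $m^\pm$ be as in Proposition 1(b). Let $F$ consist of the minimal and maximal points of $S$ within each level set, with their labels. This sketch fits $\theta$. Put

$$v(t)=(1-1/N)^{m^+(t)-1}+(1-1/N)^{m^-(t)-1},$$

with $0^0=1$. The point $t$ is undetermined with probability at most $v(t)$, and it belongs to $F$ with probability at most $v(t)/N$. By Proposition 1(a) and (b),

$$\sum_tv(t)\le5\sum_{i\ge1}e^{-(i-1)}V(iN,k')\le CV.$$

By Markov's inequality there is an absolute constant $C_0$ such that, with probability at least $\frac12$,

$$|S|\le6n/N,\qquad|F|\le C_0V/N,\qquad\#\{\text{undetermined points}\}\le C_0V.\tag{8}$$

Make $r=\lceil\log_2(1/\alpha)\rceil$ independent draws of $S$, independently of the data. Call any sketch a *candidate* if its set $F$ is contained in one of the draws $S$ and (8) holds. The list of candidates does not depend on $\theta$. With probability at least $1-\alpha$, some candidate $\sigma_0$ fits $\theta$.

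Since $V\le n$, the number of candidates arising from one draw is at most

$$\sum_{i\le C_0V/N}\binom{|S|}{i}(k')^i\le\Big(\frac{k'n}V\Big)^{C_0V/N}\Big(1+\frac Vn\Big)^{6n/N}.$$

Let $Z$ be $r$ times the right side, and put $\lambda'=\log(Z/\alpha)$. Because $N\le V$, we have

$$N\lambda'\le CV\log\frac{ekn}{\alpha V}.\tag{9}$$

*The rule.* For candidates $\sigma$ and $\sigma'$, let $E(\sigma,\sigma')$ be the set of points determined by both at which $(\sigma(t),\sigma'(t))\in\mathscr G$. Say that $\sigma$ *defeats* $\sigma'$ if

$$\sum_{t\in E(\sigma,\sigma')}\psi_{\sigma(t)\sigma'(t)}(X_t)>\lambda'.$$

Accept $g$ if some undefeated candidate fits it.

Condition on draws for which $\sigma_0$ exists. By (3), a given candidate defeats $\sigma_0$ with probability at most $e^{-\lambda'}$. Also by (3), a given $\sigma'$ with $|E(\sigma_0,\sigma')|\ge4N\lambda'$ escapes defeat by $\sigma_0$ with probability at most $e^{-\lambda'}$.

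Outside an event of conditional probability at most $2\alpha$, neither happens for any candidate. Then $\theta$ is accepted, and every accepted $g$ has $\operatorname{err}(g,\mathscr G)\le4N\lambda'+2C_0V$. The lemma follows from (9). ∎

PROOF OF THEOREM 2. *Lower bounds.* In (1) we may restrict to $N\le n$, since $\kappa$ is nonincreasing in $N$ and $V(N,k)=n$ for $N\ge n$. The lower bound in (a) thus follows from Lemma 3.

For (b), choose $\varepsilon$ and $N$ attaining at least half the supremum in (1). Then $\varepsilon^p\ge\rho/2$. Also $\kappa(\varepsilon,N)\ge1$, which forces $c_0\varepsilon^\gamma<1/(2N)$. Hence $\log_2(4N)\le C\log(e/\rho)$, and Lemma 3 applies again.

*Part* (c). Take $j_0=\lceil\log_2(2n)\rceil$ and $\alpha=1/(3n)$. Let the cells be the dyadic intervals of length $2^{-j_0}$, and let $\mathscr J$ consist of all dyadic intervals of at least this length. Let $\mathscr C$ consist of the pairs in $\bigcup_{j\le j_0}\mathscr W_j$ with $q>0$.

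In addition to the tests of Section 3, reject $([t,t],J)$ for every $t$ and every unoccupied cell $J$. These extra rejections never make $\theta$ incompatible, and they make (7) valid for every compatible $g$.

The numbers $M$, $|\mathscr J|$ and $|\mathscr C|$ are $O(n)$. So the computation is polynomial, and $\lambda\le C\log(2n)$. By Proposition 3 and Lemma 4, with probability at least $1-2\alpha$ each $\mathscr G_{jl}$ contributes at most $C\rho\log(2n)$ to (7). There are at most $C\log^2(2n)$ such sets. By (6), the first term of (7) and the exceptional event contribute at most $C\rho$.

*Upper bound in* (a). Put $\Lambda=\log(e/\rho)$ and $j_0=\lceil\log_2(2/\rho)\rceil$. The number $G$ of sets $\mathscr G_{jl}$ with $j\le j_0$ is at most $C\Lambda^2$. Apply Lemma 5 with $\alpha=\rho/(3G+3)$ to each of them that has $N_{jl}<n$.

Choose an isotonic $g$ that is accepted by all the rules and whose values are midpoints of occupied intervals of length $2^{-j_0}$. If there is none, take $g=0$. With probability at least $1-\rho$ all the conclusions of Lemma 5 hold. The rounded version of $\theta$ is then one possible choice, since acceptance depends only on labels.

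Consider one group, and write $x=V(N_{jl},2^l)/n$. Since $\log(2^l/\alpha)\le C\Lambda$, its contribution to (7) is at most

$$C\,2^{-jp}x\,\{\Lambda+\log(e/x)\}.$$

If $x\ge\rho$, this is at most $C\rho\Lambda$ by Lemma 4. If $x<\rho$, the same bound holds because $x\log(e/x)$ is increasing on $(0,1]$. The sets with $N_{jl}=n$ contribute at most $C\rho$ each.

The total risk is therefore at most $C\rho\Lambda^3$. By Jensen's inequality, averaging $g$ over the auxiliary draws gives a nonrandomized isotonic estimator with no larger risk. ∎

## 6. $\Theta$ the mode, $X_t$ continuous.

We now let $\mathscr P$ be the class of distributions on the real line with a density $f$ satisfying the following conditions.

ASSUMPTIONS.

1. $f\le B$.
2. For some $a\in[0,1]$ and all $x$,
$$b\min(|x-a|,1)^\beta\le f(a)-f(x)\le B|x-a|^\beta .$$

The functional is the mode $a$. Here $\beta>0$ is fixed, and $\beta=2$ describes an ordinary quadratic peak. To ensure that the class is large enough, we take

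$$0<b\le(2/3)^\beta c_\beta,\qquad B\ge2^\beta c_\beta,\qquad\text{where } c_\beta=\frac{\beta+1}{2\beta}.$$

The densities may have any number of secondary modes, and their shapes may change arbitrarily with $t$. Put $\gamma=2\beta+1$ and

$$\mu_p(T)=\frac1n\max_{k\ge1}\ k^{-p}\,V(\lfloor k^\gamma\rfloor,k).\tag{10}$$

*The estimate.* For the mode, the abstract scores can be replaced by sign tests. Choose an integer $K\ge2$. Take the cells, $\mathscr J$, $j_0$ and $\alpha=1/(3n)$ as in the proof of Theorem 2(c). All dyadic intervals are now occupied. Let $\mathscr C=\bigcup_{j\le j_0}\mathscr W_j$ and define $\lambda$ by (5).

For a given order interval $[s,u]$, let $Y_I$ be the number of its observations that fall in $I$. Reject $([s,u],J)$ if

$$Y_I-Y_J>\sqrt{2\lambda(Y_I+Y_J)}\quad\text{for some }(I,J)\in\mathscr C.\tag{11}$$

Then apply ENVELOPE.

THEOREM 3. *Under Assumptions* 1 *and* 2, *with $b$ and $B$ as above, the following hold for every finite partially ordered set $T$. Here $\mu=\mu_p(T)$, and the constants depend only on $\beta,b,B,p$.*

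(a) *The mode is stable, and*

$$\frac{c\mu}{\log(e/\mu)}\le R_p(T)\le C\mu\log^3(e/\mu).$$

(b) *If $K^\beta\ge2B/b$, the band based on* (11) *contains $\theta$ with probability at least $1-1/(3n)$. The risk of the estimate, and the expected mean $p$th power of the width of the band, are at most $CK^{p+1}\mu\log^2(2n)$.*

With $K=2+\lceil\log n\rceil$, the procedure requires no knowledge of $\beta$, $b$ or $B$, and (b) applies for all sufficiently large $n$.

PROOF. Let $I$ and $J$ be intervals of the real line of length $h$, at a distance $\delta\le1$ with $b\delta^\beta\ge2Bh^\beta$. If the mode of $P$ lies in $I$, the assumptions give

$$P(I)-P(J)\ge Bh^{\beta+1},\qquad P(I)+P(J)\le2Bh.\tag{12}$$

(a) Put $K_0=(2B/b)^{1/\beta}$. Let $I,J\subset[0,1]$ be at distance $\delta>0$ and have lengths at most $h=\delta/K_0$. Extend them away from each other to intervals $I',J'$ of length $h$, and let $\phi=1_{I'}-1_{J'}$.

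Take densities $f$ and $g$ from the convex hulls of $\mathscr P_I$ and $\mathscr P_J$. By (12) and the Cauchy–Schwarz inequality,

$$4B^2h^{2\beta+2}\le\Big(\int\phi\,(f-g)\Big)^2\le2H^2(f,g)\int\phi^2(\sqrt f+\sqrt g)^2\le16Bh\,H^2(f,g).$$

Thus

$$q(I,J)\ge c_0\delta^\gamma,\qquad c_0=B/(4K_0^\gamma).\tag{13}$$

For a bound in the other direction, let $0\le a<a'\le1$ and $\varepsilon=a'-a$. Put $f_0(x)=c_\beta(1-|x|^\beta)_+$. Let $\chi_\pm$ be the continuous map that is the identity outside $(-\varepsilon,\varepsilon)$, sends $\pm\varepsilon/2$ to $0$, and is linear on the two remaining pieces. Its slopes on these pieces are $2/3$ and $2$.

By the symmetry of $f_0$, both functions $f_0\circ\chi_\pm$ integrate to one. After translation by $(a+a')/2$ they satisfy the assumptions and have modes $a'$ and $a$. They differ only on an interval of length $2\varepsilon$, where both lie between $c_\beta(1-\varepsilon^\beta)$ and $c_\beta$. Hence

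$$q(a,a')\le c_\beta|a-a'|^\gamma.\tag{14}$$

To verify Definition 4, take an integer $K'\ge\max(2,K_0)$ with $c_\beta(K')^{-\gamma}\le\min(c_0,\frac14)$. Choose $a,a'$ between $I$ and $J$ with $a'-a=\delta/K'$. By (13) and (14), $q(a,a')\le\min\{q(I,J),\frac14\}$. So the mode is stable.

By (13), $\kappa(\varepsilon,N)=0$ unless $N\le C\varepsilon^{-\gamma}$. Taking $k=\lceil1/\varepsilon\rceil$ and using Proposition 1(a), we get $\rho_p\le C\mu$. By (14), $\kappa(c/k,\lfloor k^\gamma\rfloor)\ge k$ for a small constant $c$, so $\rho_p\ge c^p\mu$. Theorem 2(a) and (b) now give the stated bounds.

(b) Fix $[s,u]$ and $(I,J)\in\mathscr W_j$, and put $h=2^{-j}$. Suppose first that $\theta$ maps $[s,u]$ into $J$. By (12), $P_t(I)\le P_t(J)$ throughout $[s,u]$. Condition on which observations fall in $I\cup J$. Then $Y_I-Y_J$ is a sum of independent signs with nonpositive means. By Hoeffding's inequality, the inequality in (11) has probability at most $e^{-\lambda}$. A union bound proves the coverage statement.

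Suppose next that $\theta$ maps $[s,u]$ into $I$. Put

$$\tau=h^\beta/12,\qquad\psi=\tau(1_I-1_J)-\tfrac12\tau^2(1_I+1_J).$$

Since $\sqrt{2\lambda y}\le\lambda/\tau+\tau y/2$ for $y\ge0$, failure of the inequality in (11) implies $\sum_{t\in[s,u]}\psi(X_t)\le\lambda$. From (12) and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$Ee^{-\psi(X_t)}\le1-\tau Bh^{\beta+1}+6\tau^2Bh=1-Bh^\gamma/24.$$

If $[s,u]$ has at least $48\lambda/(Bh^\gamma)$ points, the pair $([s,u],J)$ is therefore rejected with probability at least $1-e^{-\lambda}$.

Now argue as in Proposition 3, with $N=\lfloor2^{j\gamma}\rfloor$. With probability at least $1-\alpha$, every compatible $g$ and every $j\le j_0$ satisfy

$$\operatorname{err}(g,\mathscr W_j)\le C\lambda\,V(\lfloor2^{j\gamma}\rfloor,8K2^j)\le CK\lambda\,2^{jp}n\mu.$$

Insert this in (7). We have $\lambda\le C\log(2n)$ whatever the value of $K$, because $|\mathscr C|\le\sum_{j\le j_0}4^j$. Since $\mu\ge1/n$, the first term of (7) and the exceptional events are absorbed, and the risk bound follows.

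The midpoints of $C_{L(t)}$ and of $C_{U(t)}$ both define compatible functions, and the cells have length at most $1/n$. So the bound holds for the width as well. ∎

## 7. Examples.

*Lattices.* Let $T=\{1,\dots,m\}^d$ with the coordinatewise order, so that $n=m^d$. Let $N\le n$ and $r=\lfloor N^{1/d}\rfloor$.

If $D$ is a lower set and $t\in\partial_ND$, then $t+(r,\dots,r)\notin D$. So $\partial_ND$ has at most $r$ points on each line parallel to the main diagonal. There are at most $dm^{d-1}$ such lines.

For a lower bound, slice $T$ according to the value of $\lfloor(t_1+\dots+t_d)/r\rfloor$. There are at most $(d+1)m/r$ slices, and within its slice each point has at most $r^d\le N$ points above it. Keep the $k$ largest slices. The two estimates together give

$$V(N,k)\asymp n\min\{1,\ k(N/n)^{1/d}\},$$

with constants depending on $d$. Substitution in (10) yields

$$\mu_p(T)\asymp n^{-\min\{p/(d+\gamma),\ 1/d\}}.\tag{15}$$

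For a quadratic peak, $\gamma=5$. Up to logarithms, the minimax squared error for the mode is then $n^{-1/3}$ on a chain, $n^{-2/7}$ in the plane, and $n^{-1/d}$ for $d\ge5$.

*The mean.* Let $\mathscr P$ consist of all distributions on $[0,1]$, and let $\Theta$ be the mean. By (2), $q(a,a')\ge(a-a')^2/2$. Bernoulli distributions give $q(a,a')\le C(a-a')^2$ on $[\frac14,\frac34]$. So $\rho_p$ has the order of (10) with $\gamma=2$. For $p=2$, formula (15) recovers the exponents of Han et al. (2019). From dimension five onward, therefore, a quadratic mode can be estimated as accurately in squared error as a mean, up to logarithms.

*Binary covariates.* Let $T=\{0,1\}^d$ with $d\to\infty$. By Sperner's theorem, $w(T)/n\asymp d^{-1/2}$. If $D$ is a lower set, comparable points of $\partial_ND$ differ in at most $\log_2N$ coordinates. Hence $\partial_ND$ is a union of at most $1+\log_2N$ antichains, and

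$$w(T)\le V(N,k)\le k(1+\log_2N)\,w(T).$$

It follows that $cd^{-1/2}\le\mu_p\le Cd^{-1/2}\log d$. By Theorem 3(a), the minimax risk for the mode is $d^{-1/2+o(1)}$ for every fixed $\beta$ and $p$. Here $\log n$ is of order $d$, so this conclusion depends on Lemma 5. The bounds proved for the polynomial-time estimator are uninformative in this example.

*Limitations.* We do not claim that the powers of the logarithms are best possible. Repeated observations at a design point can be handled by ordering them arbitrarily among themselves. The upper bounds and the coverage statements then hold for the enlarged order, but our lower bounds are for one observation per point.
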